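# The average cost of finding a minimal d-separator in random Bayesian networks with bounded indegree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms that never err and that find a minimal d-separator for a random pair of nodes in the random Bayesian network of Chen and Pearl. The network has $n$ nodes, each with at most $k$ parents, and $k\ge2$ is fixed. Chen and Pearl bounded the average time by $O(n)$, and counting ancestors reduces this to $O(n^{1-1/k})$. We show that $O(\ln n)$ expected time suffices when the parent lists come with the node ordering. The optimal expected number of lists read is then $((k+1)/H_k+o(1))\ln n$, where $H_k$ is the $k$th harmonic number. For a d-separator of minimum size the optimal constant is $2k/H_k$. Given parent and child lists but no ordering, we obtain time $O(\ln n)$ with high probability and $O(\ln n+n^{(k-1)(k-2)/(k^2+k-1)})$ in expectation. Given parent lists alone, the optimal expected time is $\Theta(n^{1-1/k})$. In addition, the largest minimal d-separator has expected size $\Theta(n^{1-1/k})$, which corrects an earlier claim.

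## 1 INTRODUCTION

Conditional independence statements are read from a Bayesian network (BN) by d-separation. A basic task is to find a minimal d-separator for two nodes, that is, a d-separator with no proper subset that d-separates them. Chen and Pearl (2014) introduced a random directed acyclic graph (DAG) with $n$ nodes and indegree at most $k$, and studied the average cost of this task in it. Their upper bound for a version of the algorithms of Acid and de Campos (1996) and Tian et al. (1998) is linear in $n$ for fixed $k$.

In this paper, we lower this bound for every fixed $k\ge2$, using algorithms that are correct on every input. If the node ordering is stored with the network, the expected time is $\Theta(\ln n)$, and we find the optimal leading constant for the number of parent lists read. If only parent and child lists are stored, the time is still $O(\ln n)$ with high probability. The expected time is then $O(\ln n)$ for $k=2$ and $O(n^{\alpha_k})$ for $k\ge3$, where
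$$\alpha_k=\frac{(k-1)(k-2)}{k^2+k-1}<1-\frac1k .$$
For example, $\alpha_3=2/11$. With parent lists alone, $\Theta(n^{1-1/k})$ is optimal. The requirement of never erring matters: the parent set of the later node is usually a correct answer, and the work lies in certifying an answer.

The fastest general algorithm for this task that we know of runs in time linear in the size of the ancestral graph (van der Zander and Liśkiewicz, 2019). In the closely related model where each node draws exactly $k$ parents, Janson (2023) showed that the last node has on the order of $n^{1-1/k}$ ancestors, and Burghart (2026) counted the common ancestors of two nodes. Both use the opposite edge direction. The resulting bound $O(n^{1-1/k})$, which (5) below confirms for our model, is the best that we can derive from earlier work. To go below it, an algorithm must leave most ancestors unvisited.

Several ingredients are borrowed. Devroye and Janson (2011) showed that repeatedly moving to the earliest parent takes about $\ln n/H_k$ steps, and they used shallow ancestor trees to amplify success probabilities. Borgs et al. (2012) connect two nodes of a preferential attachment graph by searching toward its oldest node. Running increasingly expensive stages to obtain a small expected time goes back at least to Dyer and Frieze (1989). Our comparison of ancestors with a branching process follows Janson (2023).

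## 2 THE MODEL

**Definition 1.** *(Random Bayesian Network; Chen and Pearl, 2014)*
Order $n$ named nodes uniformly at random, and identify each node with its position in $[n]=\{1,\dots,n\}$. Independently for each $v$, draw the parent set $\mathrm{Pa}(v)$ uniformly from the subsets of $[v-1]$ of size at most $k$. The resulting DAG is $G_{n,k}$.

Chen and Pearl draw uniformly from the list of all pairs of an ordering and a compatible DAG. This is the same distribution, because for each ordering the compatible DAGs form a product of parent choices, and their number does not depend on the ordering.

The input also names two distinct nodes. Their positions $x<y$ form a uniformly random pair. A *query* reads the parent list of one node.

**Definition 2.** *(Access)*
With *parent access*, an algorithm can only make queries. With *ordered access*, it can also look up the positions of nodes. With *adjacency access*, it can make queries and read child lists, but it cannot see positions. Lists are sorted by name, and child lists are read from the front, one entry per step.

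There is no preprocessing, and tables indexed by nodes have unit-cost access with lazy initialization. An algorithm must either report that the two nodes are adjacent or output a d-separator of the required kind. It must be correct on every DAG of indegree at most $k$, for every compatible ordering and every outcome of its random choices. A *minimum* d-separator is one of smallest size, so it is also minimal.

Throughout, $k\ge2$ is fixed, $H_k=\sum_{i=1}^k1/i$, and $n\to\infty$. We write whp for "with probability tending to 1."

**Theorem 1.** *(Optimal Cost with the Ordering)*
With ordered access to $G_{n,k}$, the least possible expected number of queries is
$$\Big(\frac{k+1}{H_k}+o(1)\Big)\ln n$$
for finding a minimal d-separator, and
$$\Big(\frac{2k}{H_k}+o(1)\Big)\ln n$$
for finding a minimum d-separator. Both values are attained by deterministic algorithms with expected time $O(\ln n)$.

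**Theorem 2.** *(Cost without the Ordering)*

(a) With adjacency access, a randomized algorithm finds a minimum d-separator in time $O(\ln n)$ whp, and in expected time $O(\ln n+n^{\alpha_k})$. Every algorithm that finds a minimal d-separator takes time $\Omega(\ln n)$ whp.

(b) With parent access, the least possible expected time is $\Theta(n^{1-1/k})$, for both minimal and minimum d-separators.

**Theorem 3.** *(Separator Sizes)*
Whp, $x$ and $y$ are nonadjacent and their minimum d-separators have exactly $k$ nodes. The largest minimal d-separator has expected size $\Theta(n^{1-1/k})$, where the size is taken to be zero for adjacent nodes.

## 3 MATHEMATICAL TOOLS

In this section, we collect the facts on d-separation and probability that the proofs use. The letters $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line.

Let $\mathrm{An}(v)$ and $\mathrm{De}(v)$ be the ancestors and descendants of $v$, both including $v$. The *family* of $v$ is $\{v\}\cup\mathrm{Pa}(v)$. Let $M$ be the moral graph of $\mathrm{An}(x)\cup\mathrm{An}(y)$, that is, the undirected graph in which the family of each of these nodes is a clique. We use three standard facts about nonadjacent $x,y$.

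- A set $Z\subseteq(\mathrm{An}(x)\cup\mathrm{An}(y))\setminus\{x,y\}$ d-separates $x$ and $y$ if and only if it separates them in $M$ (Lauritzen et al., 1990).
- If $Z$ d-separates them, so does its intersection with $\mathrm{An}(x)\cup\mathrm{An}(y)$ (Acid and de Campos, 1996; Tian et al., 1998).
- If one of the two nodes is not an ancestor of the other, its parent set d-separates them (Pearl, 1988).

Consequently the minimal and minimum d-separators are the minimal and minimum $x$–$y$ separators of $M$, and the minimum size is at most $k$.

The lower bounds use the following *consistency principle*. When an algorithm halts, let $K$ be the DAG on all $n$ nodes that contains only the edges it has seen. Let $M_K$ be the corresponding moral graph. With the same random choices, the algorithm behaves identically on $K$, so its output is correct for $K$. With parent or ordered access, the output also stays correct if we give parents to unqueried nodes of $K$. The new graph must be acyclic, have indegree at most $k$, and respect the ordering if one is supplied.

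We often reveal parent sets one at a time, and call a node *exposed* once its parent set is revealed. An unexposed node chosen on the basis of the past has a parent set with the original distribution. Finally, if each of $m$ successive trials succeeds with conditional probability at least $p$, then the Chernoff bound gives
$$P(\text{at most } mp/2 \text{ successes})\le e^{-mp/8}.\tag{1}$$

## 4 BASIC PROPERTIES

In this section, we estimate parent sets, ancestor sets, and the two search operations of the algorithm.

### 4.1 Parent Sets

Counting subsets gives $P(|\mathrm{Pa}(v)|<k)\le C/v$. For $v\ge2$, every $u<v$ is a parent of $v$ with the same probability $p_v=E|\mathrm{Pa}(v)|/(v-1)$. Hence $0<p_v\le k/(v-1)$ and $p_v=k/v+O(v^{-2})$. For any set $B$ of nodes, it follows that
$$P\big(|\mathrm{Pa}(v)|<k\ \text{ or }\ \mathrm{Pa}(v)\cap B\ne\emptyset\big)\le C(1+|B|)/v.\tag{2}$$

Put $\theta=1-1/(2k)$. We have $\sum_{u<v}u^{-\theta}\le2k(v-1)^{1-\theta}$, and $P(x=i)\le2/n$ for every $i$. Therefore
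$$E\sum_{u\in\mathrm{Pa}(v)}u^{-\theta}\le4k^2v^{-\theta},\qquad E\,y^{-\theta}\le E\,x^{-\theta}\le Cn^{-\theta}.\tag{3}$$

Let $R$ and $F$ be disjoint sets of nodes with $|R|\le2k$ and $|F|\le2$. We call $(R,F)$ *fresh* if every node $v\le\max R$ outside $F$ is unexposed. Explore $h\ge1$ generations of parents, starting from $R$ at depth 0. The exploration is *$\ell$-regular* if every node of depth less than $h$ has $k$ parents, and the nodes met are all distinct, greater than $\ell$, and outside $F$. It then consists of disjoint complete $k$-ary trees.

**Lemma 1.** *(Regular Trees)*
If $(R,F)$ is fresh and $\ell\ge0$ is an integer, the exploration fails to be $\ell$-regular with probability at most
$$C(k^h+\ell)\,k^{4h}\sum_{v\in R}v^{-\theta}.$$

*Proof.* If a node of $R$ is at most $\ell$, the bound is trivial. Otherwise expose the nodes breadth first, and stop at the first violation. By (2), exposing $v$ causes a violation with conditional probability at most $C(k^h+\ell)v^{-\theta}$. By (3) and $4k^2\le k^4$, the sum of $v^{-\theta}$ over the exposed nodes of depth $j$ has expectation at most $k^{4j}\sum_{v\in R}v^{-\theta}$. Summing over $j<h$ proves the lemma. ∎

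### 4.2 Ancestors and Descendants

For $u<v$, let $g(u,v)$ be the expected number of directed paths from $u$ to $v$. The edges of a path enter different nodes, so they are independent. Summing over the set of inner nodes gives
$$g(u,v)=p_v\prod_{u<w<v}(1+p_w),\qquad c\,\frac{v^{k-1}}{u^k}\le g(u,v)\le C\,\frac{v^{k-1}}{u^k}.\tag{4}$$
Summing $\min(1,g(u,v))$ over either endpoint yields
$$E|\mathrm{An}(v)|\le Cv^{1-1/k},\qquad E|\mathrm{De}(v)|\le C(n/v)^k.\tag{5}$$

The next lemma gives lower bounds of the same order. Its proof is in the Appendix.

**Lemma 2.** *(Private Ancestors)*
For large $n$, with probability at least $c$ there are sets $A_x\ni x$ and $A_y\ni y$ such that:

(i) $A_x\subseteq\mathrm{An}(x)\setminus\mathrm{An}(y)$ and $A_y\subseteq\mathrm{An}(y)\setminus\mathrm{An}(x)$, and each has at least $cn^{1-1/k}$ nodes;

(ii) each is connected in $M$, and no edge of $M$ joins them;

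(iii) at least $cn^{1-1/k}$ nodes outside $A_x\cup A_y$ have a child in each.

### 4.3 Walks and Bursts

Every node $v$ with parents is given a *designated parent* $f(v)$. With ordered access this is its earliest parent. With adjacency access it is a uniformly random parent, drawn once and stored. Exposing $v$ also reveals $f(v)$. The *walk* from $v$ visits $v,f(v),f(f(v)),\dots$ and ends at a node without parents.

Set $f(v)=0$ when $v$ has no parents. Under both rules $E f(v)\le v/2$, so iteration and Markov's inequality give
$$P(\text{the walk from } v \text{ makes at least } j \text{ steps})\le v\,2^{-j}.\tag{6}$$

For the earliest-parent rule, put $\Delta_v=\ln\big(v/\max(f(v),1)\big)$. By (2), $P(\Delta_v>z)\le Ce^{-z}$. As $v\to\infty$, $\Delta_v$ converges in distribution to the maximum of $k$ independent standard exponential variables, whose mean is $H_k$. Hence
$$E\Delta_v\to H_k,\qquad E\Delta_v^2\le C.\tag{7}$$
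The values $\Delta_v$ along a walk sum to at most $\ln n$. For a small $\varepsilon>0$, choose $v_0$ such that $E\Delta_v\ge H_k-\varepsilon$ for all $v>v_0$. Taking expectations shows that a walk visits on average at most $v_0+\ln n/(H_k-\varepsilon)$ nodes. Thus, uniformly in the starting node,
$$E[\text{number of nodes on an earliest-parent walk}]\le(1/H_k+o(1))\ln n.\tag{8}$$

An *$s$-burst* at $v$ is the following operation. Let $h$ be the least integer with $k^h\ge s^5$. Query all nodes within $h$ parent steps of $v$. From each of them, follow the walk for up to $s$ steps and query the nodes visited. This takes $O(s^6)$ time.

**Lemma 3.** *(Linking)*
Let $s$ be sufficiently large, let $(R,F)$ be fresh, and let $\max R\le2^{s-2}$. Except with probability at most $s^C\sum_{v\in R}v^{-\theta}+e^{-s}$, the $s$-bursts at the nodes of $R$ query pairwise disjoint sets $T_v\ni v$, $v\in R$, that avoid $F$ and satisfy:

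(i) every node of $T_v$ has a directed path to $v$ inside $T_v$;

(ii) for all distinct $v,v'\in R$, at least $k$ nodes outside $F\cup\bigcup_{u\in R}T_u$ have a child in both $T_v$ and $T_{v'}$.

This proof is also in the Appendix.

## 5 THE ALGORITHM

In this section, we prove the upper bounds of Theorems 1 and 2, and the first statement of Theorem 3.

### 5.1 Description and Correctness

The algorithm has a *minimum version*, for ordered or adjacency access, and a *minimal version*, for ordered access. The *sources* are $\mathrm{Pa}(x)\cup\mathrm{Pa}(y)$ in the minimum version. In the minimal version they are $\mathrm{Pa}(y)$ together with $f(x)$, if $x$ has a parent. There are at most $r$ sources, where $r=2k$ and $r=k+1$ respectively.

Two tests are applied to the undirected graph of the edges that enter $x$, $y$, or a node queried in the current step. This graph will always be a subgraph of $M$.

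- The *minimum test* asks for $k$ internally disjoint $x$–$y$ paths.
- The *minimal test* asks whether every parent of $y$ is joined to $x$ by a path that avoids $y$ and the other parents of $y$.

For fixed $k$, both take time linear in the size of the tested graph, by augmenting paths and by graph search respectively.

**Step 0.** Query $x$ and $y$, and stop if they are adjacent. Identify one of them that is not an ancestor of the other, and let $Z$ be its parent set. With ordered access, take $Z=\mathrm{Pa}(y)$.

**Step 1.** Let $s=\lceil(\ln n)^{1/8}\rceil$. Follow the walk from each source to its end. Perform an $s$-burst at each of the last $2s$ nodes of each walk, or at all its nodes if it is shorter. If the test for the version being run passes, output $Z$.

**Step 2.** Let $s=\lceil\log_2n\rceil+2$. Perform an $s$-burst at each node of $\mathrm{Pa}(x)\cup\mathrm{Pa}(y)$. If the minimum test passes, output $Z$.

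**Step 3.** Query all ancestors of $x$ and $y$, and output a minimum $x$–$y$ separator of $M$.

With adjacency access, Step 0 interleaves four searches, for $\mathrm{An}(x)$, $\mathrm{An}(y)$, $\mathrm{De}(x)$ and $\mathrm{De}(y)$, until one of them finishes. The finished search decides whether a particular one of the two nodes is an ancestor of the other. If it is not, we take that node. If it is, acyclicity lets us take the other node. The minimum version is thus symmetric in $x$ and $y$ and needs no positions.

The set $Z$ is a d-separator of size at most $k$. If the minimum test passes, every separator of $M$ has at least $k$ nodes, so $Z$ is minimum. If the minimal test passes, no node can be removed from $\mathrm{Pa}(y)$, so $Z$ is minimal. Hence the algorithm is always correct. Step 3 needs at most $k$ augmentations, so its time is linear in the number of ancestors.

### 5.2 Failure Probabilities

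We analyze Steps 1 and 2 separately, each as though it were always run. No independence between them is needed.

**Lemma 4.** *(Failure)*
The test of Step 1 fails with probability at most $\exp(-c(\ln n)^{1/8})$ for large $n$. The test of Step 2 fails with probability at most $(\ln n)^Cn^{-\theta}$.

*Proof.* Consider Step 1, and let $L=2^{s-2}$. Apply Lemma 1 with $R=\{x,y\}$, $F=\emptyset$, $h=1$ and $\ell=L$, and average using (3). Except with probability $O(Ln^{-\theta})$, the two families consist of $2k+2$ distinct nodes greater than $L$.

Now expose the walks in turn, each for as long as it stays above $L$. Call an exposure *bad* if the node has fewer than $k$ parents, or has a parent that was met before or is at most $\sqrt L$. By (6), the walks have $O(\ln n)$ nodes in total except with probability $O(1/n)$. By (2), the probability of a bad exposure among the first $O(\ln n)$ exposures is at most
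$$C\ln n\,\frac{\ln n+\sqrt L}{L}\le e^{-cs}.$$

If no exposure is bad, the walk from each source $a$ has a first node $v_a\le L$. These nodes are distinct and exceed $\sqrt L$, and the parts of the walks above $L$ are disjoint and avoid $x,y$. No node of $[L]$ has been exposed. By (6), all the $v_a$ are among the last $2s$ nodes of their walks, except with probability at most $rL2^{-2s}$. Lemma 3, with $R=\{v_a\}$ and $F=\emptyset$, fails with probability at most $rs^CL^{-\theta/2}+e^{-s}$. All these probabilities sum to at most $e^{-cs}$.

Outside these events, let $W_a$ be the union of $T_{v_a}$ and the part of the walk from $a$ above $L$. The sets $W_a$ are disjoint, connected, and avoid $x,y$. Any two of them have $k$ common neighbors outside all the $W_a$ and $\{x,y\}$.

In the minimum version, pair the parents of $x$ with those of $y$, and choose a different common neighbor for each pair. This gives $k$ internally disjoint paths. In the minimal version, join each $W_a$ with $a\in\mathrm{Pa}(y)$ to $W_{f(x)}$ through a common neighbor. In both cases the test passes.

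For Step 2, Lemma 1 with $h=1$ and $\ell=0$ shows that the two families consist of $2k+2$ distinct nodes, except with probability $O(n^{-\theta})$. Apply Lemma 3 with $R=\mathrm{Pa}(x)\cup\mathrm{Pa}(y)$ and $F=\{x,y\}$. By (3), its failure probability averages to at most $(\ln n)^Cn^{-\theta}$. On success, the same pairing gives $k$ internally disjoint paths. ∎

In particular, whp the nodes are nonadjacent and the minimum test passes. This proves the first statement of Theorem 3.

### 5.3 Complexity

With ordered access, (8) shows that Step 1 makes on average at most
$$\Big(\frac r{H_k}+o(1)\Big)\ln n+O\big((\ln n)^{7/8}\big)$$
queries. With either kind of access, (6) shows that its time is $O(\ln n)$, both in expectation and whp. Step 2 takes $O(\ln^6n)$ time and is reached only if Step 1 fails, so its expected cost is $o(1)$.

For Step 3, condition on the information that decides the test of Step 2, ignoring Step 1. It involves $O(\ln^6n)$ nodes. Every other ancestor of $x$ or $y$ has a directed path to one of these nodes on which all nodes are unexposed. The edges of such paths keep their original distribution. By (5), the conditional expected number of ancestors is therefore $O(n^{1-1/k}\ln^6n)$. The expected cost of Step 3 is at most
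$$(\ln n)^C\,n^{-\theta}\,n^{1-1/k}=(\ln n)^Cn^{-1/(2k)}=o(1).$$
Step 0 takes constant time with ordered access, so the upper bounds of Theorem 1 follow.

With adjacency access, Step 0 takes time $O(\min(|\mathrm{An}(x)|,|\mathrm{De}(y)|))$. Here we use that at most $k|\mathrm{De}(y)|$ edges start in $\mathrm{De}(y)$. Since $P(y=j)\le2j/n^2$, (5) bounds the expected time by
$$C\sum_{j=1}^n\frac j{n^2}\min\big(j^{1-1/k},(n/j)^k\big).$$
For $k=2$ this is $O(\ln n)$. For $k\ge3$, split the sum at $j_0=n^{k^2/(k^2+k-1)}$. The two parts are $O(j_0^{3-1/k}/n^2)$ and $O((n/j_0)^{k-2})$, and both are $O(n^{\alpha_k})$.

Moreover, whp $y\ge n(\ln n)^{-1/(2k)}$. For such $y$, (5) and Markov's inequality give $|\mathrm{De}(y)|\le\ln n$ whp. This proves the upper bounds of Theorem 2(a). The upper bound of Theorem 2(b) follows from (5) by checking adjacency and then running Step 3 alone.

## 6 LOWER BOUNDS

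In this section, we complete the proofs of Theorems 1 and 2. We fix the random choices of the algorithm and assume that it never repeats a query.

### 6.1 Ordered Access

Let $r=k+1$ for minimal d-separators and $r=2k$ for minimum ones. Fix $\varepsilon\in(0,1)$, and put
$$N=\lfloor(1-\varepsilon)\,r\ln n/H_k\rfloor,\qquad L=(\ln n)^3.$$
Call a node *high* if it exceeds $L$. The following hold whp.

(a) The nodes $x,y$ are nonadjacent and their minimum d-separators have size $k$. All their parents exceed $n/\ln n$.

(b) Among the first $N$ queries, each query of a high node returns $k$ parents, none of which is $x$, $y$, or a node returned earlier.

(c) The sum of $\Delta_v$ over the high nodes among the first $N$ queries is at most $(1-\varepsilon/2)\,r\ln n$.

Property (a) follows from Section 5.2, (3) and Markov's inequality. By (2), property (b) fails with probability $O(N^2/L)=o(1)$. For (c), (7) shows that each term has conditional mean at most $H_k+o(1)$. The centered sum is a martingale with variance $O(N)$, so Chebyshev's inequality applies.

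Suppose that (a)–(c) hold and that the algorithm halts within $N$ queries with output $Z$. By (b), every high node has at most one child in $K$, and $x,y$ have none. Let $S_q$ be the set of ancestors of $q$ in $K$. Call $q$ *grounded* if $S_q$ contains a node that is not high. If $q$ is not grounded, each node of $S_q\setminus\{q\}$ has its only child in $S_q$. In that case the earliest node of $S_q$ is unqueried, since a queried high node has parents.

Both $x$ and $y$ are grounded. Otherwise they have no common ancestor in $K$, so the consistency principle forces $Z=\emptyset$, contrary to (a). In particular, both have been queried.

Now let $q$ be a parent of $x$ that is not grounded. Every edge of $M_K$ that leaves $S_q$ goes from $q$ to the family of $x$, which is a clique. Hence no induced $x$–$y$ path of $M_K$ meets $S_q$. This has two consequences, and the same ones hold for parents of $y$.

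- The set $\mathrm{Pa}(x)\setminus\{q\}$ separates $x$ and $y$ in $M_K$, because the neighbors of $x$ are exactly its parents.
- We have $Z\cap S_q=\emptyset$, because every node of a minimal separator lies on an induced $x$–$y$ path.

For minimum d-separators, the first consequence would give $|Z|\le k-1$, contrary to (a). So all $2k$ parents are grounded.

For minimal d-separators, suppose that $q\in\mathrm{Pa}(x)$ and $q'\in\mathrm{Pa}(y)$ are both not grounded. The sets $S_q$ and $S_{q'}$ are disjoint, since high nodes have at most one child. Choose an unqueried node in each, and make the earlier one a parent of the later one. The new moral graph has an $x$–$y$ path whose inner nodes lie in $S_q\cup S_{q'}$. This path avoids $Z$, which contradicts the consistency principle. Hence one of $x,y$ has $k$ grounded parents, and the other has at least one.

In either case we have $r$ distinct grounded parents. From each, follow edges of $K$ backward until a node that is not high is reached. The high nodes on these paths have been queried, and no two paths share one. A step from $v$ to a parent $w$ satisfies $\ln(v/w)\le\Delta_v$. The sum in (c) is therefore at least
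$$r\ln\frac{n/\ln n}{L}=r(\ln n-4\ln\ln n),$$
which contradicts (c) for large $n$. Thus whp the algorithm makes more than $N$ queries. Since $\varepsilon$ is arbitrary, Theorem 1 is proved. ∎

### 6.2 Adjacency Access

Let $h=\lfloor\theta\ln n/(10\ln k)\rfloor$. By Lemma 1 and (3), whp the first $h$ generations of ancestors of $x$ and $y$ form two disjoint trees. If the algorithm then sees fewer than $h$ edges, $x$ and $y$ have no common ancestor in $K$, so it must output $\emptyset$. Whp this is not a d-separator, by Section 5.2. The algorithm therefore sees at least $h$ edges whp, which proves Theorem 2(a). ∎

### 6.3 Parent Access

**Lemma 5.** *(Necessary Queries)*
Suppose that neither of $x,y$ is an ancestor of the other. An algorithm with parent access that finds a minimal d-separator queries all of $\mathrm{An}(x)\setminus\mathrm{An}(y)$ or all of $\mathrm{An}(y)\setminus\mathrm{An}(x)$.

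*Proof.* Suppose not, and let $Z$ be the output. Take a directed path to $x$ from an unqueried node of $\mathrm{An}(x)\setminus\mathrm{An}(y)$, and let $u$ be its last unqueried node. Then $u\notin\mathrm{An}(y)$, and $u$ is an ancestor of $x$ in $K$. In the same way we obtain an unqueried node $u'\notin\mathrm{An}(x)$ that is an ancestor of $y$ in $K$.

Adding $y\to u$ to $K$ creates no cycle, so $Z$ must d-separate the two nodes in the resulting graph. Hence $u\ne x$, and the path from $u$ to $x$ contains some $z\in Z$. As a descendant of $u$, the node $z$ is not in $\mathrm{An}(y)$.

Since $Z$ is a minimal separator of $M_K$, the node $z$ has a neighbor $b$ in the component of $y$ in $M_K-Z$. Both $z$ and $b$ belong to the family of some ancestor $w$ of $x$ or $y$. The node $w$ is $z$ or a child of $z$, so $w\notin\mathrm{An}(y)$. Therefore $w$ and $b$ lie in $\mathrm{An}(x)$.

Return to $K$, and give $u'$ the two parents $x$ and $b$. This is allowed because $k\ge2$, and it creates no cycle because $u'\notin\mathrm{An}(x)$. The new moral graph contains $M_K$ and the edge between $x$ and $b$. So $Z$ no longer separates $x$ and $y$, a contradiction. ∎

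By Lemmas 2(i) and 5, the algorithm makes at least $cn^{1-1/k}$ queries with probability at least $c$. This proves Theorem 2(b). ∎

## 7 MAXIMUM SIZE

Chen and Pearl (2014, Section 6.1) state that the maximum size of a minimal d-separator is $k$. Their argument shows that some d-separator has at most $k$ nodes, which bounds only the minimum size. In this section, we prove the second statement of Theorem 3.

Every minimal d-separator consists of ancestors of $x$ or $y$, so (5) gives the upper bound. For the lower bound, suppose that the event of Lemma 2 occurs. The neighbors of $A_y$ in $M$ that lie outside $A_y$ separate $x$ from $y$, and none of them is in $A_x$. Choose a minimal separator $Z$ among them.

The set $Z$ avoids the connected sets $A_x$ and $A_y$, so it must contain every node with a child in both. Hence $|Z|\ge cn^{1-1/k}$ with probability at least $c$. ∎

## 8 CONCLUSION

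For fixed $k\ge2$, we have determined the average query cost of finding a minimal or minimum d-separator in $G_{n,k}$, up to a factor $1+o(1)$ with ordered access and up to a constant factor with parent access. With adjacency access our bounds match whp for every $k\ge2$, and in expectation for $k=2$. For $k\ge3$ we do not know whether the exponent $\alpha_k$ is optimal. We have also not treated the case where $k$ grows with $n$.

## Appendix

### Linking

We prove Lemma 3. Let $h$ be the depth of the burst, $m=k^h$ and $\ell=s^8$, so that $s^5\le m<ks^5$. By Lemma 1, the exploration of depth $h$ from $R$ is $\ell$-regular except with probability $s^C\sum_{v\in R}v^{-\theta}$. Condition on a regular outcome. Each $v\in R$ then has a tree with $m$ unexposed leaves.

Treat the trees in a fixed order, and follow the walks from their leaves one at a time. A node is *used* if it lies in $F$, in one of the trees, or on a walk followed so far. At the current node $u$, expose $\mathrm{Pa}(u)$ and proceed as follows.

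- If $\mathrm{Pa}(u)$ meets $[\ell]$, the walk *lands*. Its *mark* is a uniformly random element of $\mathrm{Pa}(u)\cap[\ell]$.
- Otherwise the walk is *lost* if $u$ has no parents, if $f(u)$ is used, or if this was its $s$th exposure.
- In the remaining case, move to $f(u)$, which is unexposed and greater than $\ell$.

Let $T_v$ consist of the tree of $v$ and the nodes visited by its walks. These sets are disjoint, avoid $F\cup[\ell]$, are queried by the bursts, and satisfy (i).

There are at most $Cms$ used nodes. By (2), given the past, a walk is lost for one of the first two reasons with probability at most $s\cdot Cms/\ell\le C/s$. The argument for (6) bounds the probability of being lost only for the third reason by $2^{s-2}2^{-s}=1/4$. So for large $s$, each walk lands with conditional probability at least $1/2$. For $u>\ell$, the distribution of $\mathrm{Pa}(u)$ is invariant under permutations of $[\ell]$. Hence, given the past and given that the walk lands, its mark is uniform on $[\ell]$.

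Consider $v,v'\in R$, where $v$ is treated first. Each walk of $v$ produces a mark that is new for $v$ with conditional probability at least $(1-m/\ell)/2\ge1/4$. By (1), $v$ receives at least $m/8$ distinct marks, except with probability $e^{-m/32}$.

Assume that it does. While $v$ and $v'$ share fewer than $k+2$ marks, each walk of $v'$ adds a shared mark with conditional probability at least
$$\frac{m/8-k-2}{2\ell}\ge\frac m{32\ell}.$$
Count all later trials as successes. Since $m^2/(32\ell)\ge s^2/32$, (1) shows that at least $k+2$ marks are shared, except with probability $e^{-s^2/256}$. At least $k$ of them lie outside $F$, which gives (ii). For large $s$, the error probabilities summed over all pairs are at most $e^{-s}$. ∎

### Private Ancestors

We prove Lemma 2. With probability at least $1/2$ we have $x\ge n/4$, and we fix such positions $x<y$. Let $t=\lceil Dn^{1-1/k}\rceil$, where $D\ge1$ is a constant to be chosen, and put $\varphi(v)=(v/t)^{k-1}$. Until $D$ is chosen, the constants do not depend on it.

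*Two branching processes.* Grow two trees whose vertices carry labels in $(t,n]$, with roots labeled $x$ and $y$. Process the labels in decreasing order. The first vertex labeled $v$ receives the true set $\mathrm{Pa}(v)$, and any other vertex labeled $v$ receives an independent copy of it. For each element of its set that exceeds $t$, a vertex gets a *successor* with that label. It is an *exit* if its set meets $[t]$. The two trees are independent branching processes.

Extend $g$ by $g(v,v)=1$ and $g(v,a)=0$ for $v>a$. A tree with root label $a$ has on average $g(v,a)$ vertices labeled $v$. By (4), its expected size is at most $C\varphi(a)$. Classify pairs of vertices by the label $w$ of the last common vertex on their paths from the root. This bounds the second moment of the size by
$$C\sum_{t<w\le a}g(w,a)\varphi(w)^2\le C\varphi(a)^2.$$

A vertex with label in $(t,2t]$ is an exit with probability at least $1/4$. By (4), each of the two trees has at least $c\varphi(n)$ exits on average. By the Paley–Zygmund inequality and independence, there are $c_1,c_2>0$ such that, with probability at least $c_1$, both trees have at least $2c_2\varphi(n)$ exits.

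*Repeated labels.* Let $J_v$ be the number of vertices labeled $v$ in the two trees together. Two given distinct nodes are both parents of $w>t$ with probability at most $Cp_w^2$. Also,
$$g(v,w)=p_w\sum_{v\le w'<w}g(v,w')\qquad\text{for } v<w.$$
Classifying pairs in the same tree as before, we obtain
$$E[J_v(J_v-1)]\le C\sum_{a\in\{x,y\}}\ \sum_{v<w\le a}g(w,a)\,g(v,w)^2+2g(v,x)g(v,y).$$
By (4), this is at most $Cn^{2k-2}v^{-2k}$, apart from an additional term $C/n$ when $v=x$.

Call a vertex *clean* if every label on its path from the root, including its own, occurs only once in the two trees. At most $J_v(J_v-1)$ vertices carry the label $v$ as a repeated label. Given the history above $v$, each has a subtree of expected size at most $C\varphi(v)$. The expected number of vertices that are not clean is thus at most
$$C\sum_{v>t}n^{2k-2}v^{-2k}\varphi(v)+\frac{C\varphi(n)}n\le C\varphi(n)\Big(D^{-k}+\frac1n\Big).$$
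Choose $D$ large. By Markov's inequality, with probability at least $c_1/2$ both trees have at least $c_2\varphi(n)$ clean exits. For this fixed $D$, both $\varphi(n)$ and $t$ are $\Theta(n^{1-1/k})$.

*The sets.* On this event, let $A_x$ and $A_y$ be the labels of the clean vertices in the two trees. Both roots are clean, and clean vertices hold true parent sets. By induction along directed paths, every ancestor of $x$ or $y$ above $t$ occurs as a label.

Suppose that $v\in A_x\cup A_y$ has a child $w\in\mathrm{An}(x)\cup\mathrm{An}(y)$. The vertex holding the true $\mathrm{Pa}(w)$ has a successor labeled $v$, and this is the only vertex labeled $v$. Consequently, within $\mathrm{An}(x)\cup\mathrm{An}(y)$, the nodes $x,y$ have no children. Every other node of $A_x$ or $A_y$ has exactly one child there, and this child lies in the same set.

This proves (i) and the connectivity in (ii). It also shows that if the family of some $w\in\mathrm{An}(x)\cup\mathrm{An}(y)$ meets $A_x$, then $w\in A_x$, and likewise for $A_y$. No such family meets both sets, which completes (ii).

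Finally, condition on the labeled trees and on how many elements each received set has in $[t]$. These parts are then independent uniform subsets of $[t]$ of the given sizes. Each $u\in[t]$ therefore has a child in both $A_x$ and $A_y$ with probability at least
$$\Big(1-(1-1/t)^{c_2\varphi(n)}\Big)^2\ge c_3>0.$$
The number of such $u$ is at most $t$ and has conditional mean at least $c_3t$. So it is at least $c_3t/2$ with conditional probability at least $c_3/2$. This proves (iii). ∎
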